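# The Critical Radius of the Wasserstein Trust-Region Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax complexity of minimizing the expectation of a smooth, nonconvex function over a Wasserstein ball, near the largest radius at which smoothness guarantees that duality makes the problem convex. Kent, Blanchet and Glynn used this radius as a sufficient condition for tractability. We show that it is an exact threshold. Under a fourth-moment condition on the gradient, accuracy $\epsilon$ at a fixed radius slightly below the threshold takes $\Theta(\epsilon^{-2})$ samples and $\Theta(\log(1/\epsilon))$ gradient evaluations per transported point. At the threshold it takes $\Theta(\epsilon^{-4})$ samples and $\Theta(\epsilon^{-1/4})$ evaluations, while estimating only the optimal value takes $\Theta(\epsilon^{-3})$ samples. Above the threshold no sample size suffices, even in dimension one. Our bounds are dimension-free, have no logarithmic losses, and cover the whole transition and all higher moment conditions.

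## 1 Introduction.

Distributionally robust optimization (DRO) and first-order methods over probability measures both rely on the problem
$$
V:=\inf\Big\{\int f\,d\nu-\int f\,d\mu\;:\;\mathcal W(\nu,\mu)\le\delta\Big\},\tag{1}
$$
where $\mathcal W$ is the Wasserstein distance of order 2 and $\mu$ is available through samples. In DRO, a solution is a worst-case distribution. In the Frank-Wolfe method of Kent, Blanchet and Glynn [9] (see also [10]), it is the next iterate.

For nonconvex $f$, problem (1) contains global optimization. Nevertheless, [9] gives a sampling algorithm for every $L$-smooth $f$ under the condition
$$
\delta\le\frac{\|\nabla f\|_{L^2(\mu)}}{2L}.\tag{2}
$$
This condition keeps the optimal dual multiplier large enough to convexify $f$. It comes from one particular method, and it controls only an average of the gradient.

We ask two questions about it. First, is (2) a boundary for all algorithms? Second, how does the cost of solving (1) behave as the radius approaches this boundary and reaches it?

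### 1.1 Previous work.

The dual of (1) is developed in [2, 8]. Sinha, Namkoong and Duchi [15] observed that a large multiplier makes its inner problems strongly convex. Related algorithms appear in [3], and Chen, Fattahi and Shafiee [6] recently obtained high-accuracy methods for empirical measures and piecewise concave losses. The closest result to ours is the corollary in Section 6.2 of [9]. It states that under (2), a feasible $\epsilon$-solution can be computed from $\widetilde O(L^2\|\nabla f\|_{L^4(\mu)}^4\epsilon^{-2})$ samples. We show that this bound needs a margin in (2), and we find the correct dependence on the margin (Remark 2).

For a point mass, the radius (2) goes back to Polyak's work on optimization over small balls [13], and the same Lagrangian underlies the certificates of [14]. For quadratic $f$ on a Euclidean ball, Carmon and Duchi [5] give linear rates and rates of order $N^{-2}$, up to logarithms, after $N$ gradient evaluations. We know of no earlier appearance of the rate $N^{-4}$ that we find at Polyak's radius.

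On the statistical side, lower bounds for estimating robust values are known for divergence balls [7, 11], and [4] proves limit theorems for Wasserstein balls of vanishing radius. These results do not concern the construction of a distribution that is feasible for an unknown center. Our lower bounds use Le Cam's two-point method and Nesterov's quadratic chain [12], in the thresholded form of Woodworth and Srebro [17].

## 2 Main result.

Let $f$ be $L$-smooth and $\rho$-semiconvex, where $0<\rho\le L$, and let $G$ be a known lower bound on $\|\nabla f\|_{L^2(\mu)}$. Define the *critical radius*
$$
\delta_c:=\frac{G}{L+\rho}.
$$
Every $L$-smooth function is $L$-semiconvex, and $\rho=L$ gives the radius in (2).

**Theorem 1 (Informal; see Theorems 2 and 3).** *Suppose $\|\nabla f\|_{L^4(\mu)}\le 2G$. The minimax cost of computing a feasible $\epsilon$-solution of (1) is as follows.*

| Radius | Samples | Gradient evaluations per point |
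|---|---|---|
| fixed $\delta\in[\frac34\delta_c,\delta_c)$ | $\Theta(\epsilon^{-2})$ | $\Theta(\log(1/\epsilon))$ |
| $\delta=\delta_c$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-1/4})$ |
| fixed $\delta>\delta_c$ | infinite for small $\epsilon$ | not applicable |

Theorem 2 interpolates between these rows, and one algorithm attains its sample and gradient bounds simultaneously. Theorem 3 gives the exact error that remains above $\delta_c$. Theorem 4 shows that estimating $V$ at $\delta_c$ is strictly easier than solving (1), and has the parametric rate exactly when the gradient has eight bounded moments.

The exponents have a common source. Suppose that $\delta=\delta_c$ and that the optimal multiplier exceeds $\rho$ by a small amount $s$. An explicit gradient step then accounts for all but $O(s)$ of the transport budget, and placing the remainder correctly is worth $O(s^2)$. Finding that placement takes $s^{-1/2}$ gradient steps. Measuring its transport cost from $n$ samples leaves an uncertainty of $n^{-1/2}s^{-2}$, and a feasible solution must leave this much budget unspent. Setting $\epsilon=s^2$ gives the middle row. All proofs are in the appendices.

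## 3 Preliminaries.

### 3.1 Notation and terminology

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a random vector, and $t_\pm=\max(\pm t,0)$. A $C^1$ function $f$ is *$L$-smooth and $\rho$-semiconvex* if $\frac L2|\cdot|^2-f$ and $f+\frac\rho2|\cdot|^2$ are convex. Fix $q\in[4,\infty]$ and set
$$
\beta:=\frac{q+4}{2(q-2)},\qquad \gamma:=\frac1{2+\beta}.
$$
Thus $(\beta,\gamma)=(2,\frac14)$ for $q=4$ and $(\frac12,\frac25)$ for $q=\infty$. Unless stated otherwise, positive constants $c,C$ depend only on $q$ and $\rho/L$.

**Definition 1 (Instances).** An *instance* is a pair $(f,\mu)$, in any dimension $d$, such that $f$ is $L$-smooth and $\rho$-semiconvex, $\mu\in\mathcal P_2(\mathbb R^d)$, and
$$
G\le\|\nabla f\|_{L^2(\mu)}\le\|\nabla f\|_{L^q(\mu)}\le 2G .
$$

We measure lengths in units of $\delta_c$ and values in units of $G\delta_c$. From now on, therefore,
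$$
G=1,\qquad L+\rho=1,\qquad\delta_c=1 .
$$

### 3.2 The computational model

As in [9], a solution is delivered as a way of converting samples of $\mu$ into samples of $\nu$. A *query* returns $f$ and $\nabla f$ at one point.

**Definition 2 (Minimax error).** An *$(n,N)$-algorithm* knows $L,\rho,q,\delta$ and has two randomized stages.

1. *Calibration* draws $n$ independent samples from $\mu$ and makes at most $Q$ queries. Here $Q$ is any finite number independent of the instance and its dimension.
2. The resulting *transport rule* maps an input $x$ to an output $y$ using at most $N$ further queries.

Let $\nu$ be the law of $y$ for $x\sim\mu$, conditional on the calibration. The algorithm has *error at most $\epsilon$* if, on every instance, with probability at least $2/3$,
$$
\mathcal W(\nu,\mu)\le\delta\qquad\text{and}\qquad\int f\,d\nu-\int f\,d\mu\le V+\epsilon .
$$
Let $\mathcal E(n,N,\delta)$ be the infimum of such $\epsilon$ over all $(n,N)$-algorithms.

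### 3.3 Duality and displacements

Let $X\sim\mu$. A *displacement* is a square-integrable random vector $Y$ defined jointly with $X$. Put $F(Y)=\mathbb E[f(X+Y)-f(X)]$, so that $V=\inf_{\|Y\|\le\delta}F(Y)$. For $s>0$, the function
$$
h_s(v;x):=f(x+v)-f(x)+\frac{\rho+s}{2}|v|^2
$$
is $s$-strongly convex and $(1+s)$-smooth in $v$. Let $v_s(x)$ be its minimizer and $m_s(x)$ its minimum. Functions of $x$ are evaluated at $X$ when the argument is omitted. Define
$$
u_s:=-\frac{\nabla f}{1+s},\qquad e_s:=|v_s-u_s|,
$$
$$
g(s):=\mathbb E\,m_s-\frac{\rho+s}{2}\delta^2,\qquad \operatorname{gap}_s(Y):=\mathbb E[h_s(Y;X)-m_s].
$$

**Lemma 1.** *Let $0<s<s'$ and let $Y,Y'$ be displacements.*

*(a) $F(Y)-g(s)=\operatorname{gap}_s(Y)+\frac{\rho+s}2(\delta^2-\|Y\|^2)$. In particular, $g(s)\le V$.*

*(b) $\operatorname{gap}_s(Y')^{1/2}\le\operatorname{gap}_s(Y)^{1/2}+(\frac{1+s}2)^{1/2}\|Y'-Y\|$.*

*(c) $|v_s|\le|\nabla f|/s$ and $|v_s-v_{s'}|\le(s'-s)|v_{s'}|/s$.*

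*(d) For $w\in\mathbb R^d$ and $\tilde u=u_s+\nabla h_s(w)/(1+s)$, we have $|w-\tilde u|^2\le|w|^2-|\tilde u|^2$. In particular,*
$$
e_s^2\le|v_s|^2-|u_s|^2.\tag{3}
$$

**Remark 1.** If $\|v_s\|\le1$, then (3) gives $\|e_s\|^2\le 2s$. This estimate makes $u_s$ a good starting point for the inner problem. It also limits the variance of the transport cost.

## 4 The algorithm.

Algorithm 1 approximates $v_s(x)$ using at most $1+jB$ queries.

> **Algorithm 1: Displacement $w_s(x)$**
>
> **Input:** point $x$, floor $a\in(0,1]$, parameter $s\in[a,4]$, number of rounds $j\ge2$.
>
> 1. Set $w\leftarrow u_s(x)$ and $B\leftarrow\lceil9/\sqrt a\rceil$.
> 2. Repeat $j$ times: replace $w$ by the result of $B$ steps of the accelerated gradient method [1] on $h_s(\cdot\,;x)$, started afresh at $w$ with step size $1/(1+s)$.
>
> **Return** $w$.

Algorithm 2 bisects on the multiplier, as in [9]. It calibrates the computed displacement $w_s$ rather than $v_s$, and it finishes by rescaling. Because of the rescaling, the error of the bisection enters only quadratically.

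> **Algorithm 2: Calibration**
>
> **Input:** $n$ samples, parameters $a$ and $j$, constant $C_1$, cap $\theta_{\max}\in[1,\infty]$.
>
> 1. Set $\sigma=n^{-1/2}a^{-\beta}$ and $J=\lceil\log_2(4/\sigma)\rceil+2$. For each tested $s$, let $\hat c(s)$ be the average of $|w_s|^2$ over $\lfloor n/(2J)\rfloor$ fresh samples.
> 2. If $\hat c(a)\le\delta^2$, set $s_-=s_+=a$ and $Y=w_a$, and go to step 5.
> 3. If $\hat c(4)>\delta^2$, return the identity. Otherwise bisect $[a,4]$, maintaining $\hat c(s_-)>\delta^2\ge\hat c(s_+)$, until $s_+-s_-\le\sigma$.
> 4. Choose $\pi$ with $\pi\hat c(s_-)+(1-\pi)\hat c(s_+)=\delta^2$. Let $Y$ equal $w_{s_-}$ with probability $\pi$ and $w_{s_+}$ otherwise, using a new coin for each input.
> 5. Let $\bar r^2$ be $C_1\sigma$ plus the average of $|Y|^2$ over $\lfloor n/2\rfloor$ fresh samples.
>
> **Return** the rule $x\mapsto x+\theta Y(x)$, where $\theta=\min(\delta/\bar r,\theta_{\max})$.

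**Theorem 2 (The transition).** *Let $\delta=1+\eta$ with $|\eta|\le\frac14$, and let $n,N\ge1$. For $b>0$ define*
$$
\Psi_b:=\eta_+^2+\min\big\{n^{-\gamma},\;n^{-1/2}\eta_-^{-\beta}\big\}+N^{-4}\exp\big(-bN\sqrt{\eta_-}\big),
$$
*with $0^{-\beta}=\infty$. Then*
$$
c\,\Psi_C\;\le\;\mathcal E(n,N,\delta)\;\le\;C\,\Psi_c .
$$
*The upper bound is attained with $Q\le nN$. In particular, $\mathcal E(n,N,1)\asymp n^{-\gamma}+N^{-4}$.*

**Theorem 3 (Above the threshold).** *For every $\delta>1$,*
$$
\inf_{n,N}\mathcal E(n,N,\delta)=\Gamma(\delta):=\begin{cases}\frac12(\delta-1)^2,&\delta\le 1/L,\\[2pt] \frac\rho2(\delta^2-1/L),&\delta\ge1/L.\end{cases}
$$

## 5 Lower bounds.

The lower bounds in Theorems 2 and 3 follow from two propositions. Each leaves one resource unlimited.

**Proposition 1 (Samples).** *Suppose that $d=1$, that $f$ is known, and that the transport rule may be any Markov kernel. With $n$ samples, the error is at least $\Gamma(\delta)$ if $\delta>1$. It is at least $c\min\{n^{-\gamma},n^{-1/2}\eta_-^{-\beta}\}$ if $|\eta|\le\frac14$.*

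**Proposition 2 (Queries).** *Suppose that $\mu$ is known and $|\eta|\le\frac14$. With $N$ queries per point, the error is at least $cN^{-4}\exp(-CN\sqrt{\eta_-})$, whatever the value of $Q$.*

**Remark 2.** Take $\rho=L=\frac12$, $q=4$ and $\delta=1$. Every instance then satisfies (2) and has $\|\nabla f\|_{L^4(\mu)}\le2$, yet Proposition 1 requires $\Omega(\epsilon^{-4})$ samples. The $\widetilde O(\epsilon^{-2})$ bound stated in [9] therefore cannot hold up to the endpoint of (2). The proof there searches over multipliers of at least $\rho+1$, whereas (2) only ensures an optimal multiplier of at least $\rho$. The Frank-Wolfe method of [9] uses at most half the radius in (2), so it does not encounter the critical behavior.

**Remark 3.** Like the bound in [9], Definition 1 restricts the moments of $\nabla f$ and places no quantitative restriction on those of $\mu$. Proposition 1 uses this freedom by placing a rare atom far away. Proposition 2 requires high dimension, as is usual for dimension-free query bounds.

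## 6 Estimating the optimal value.

The appendices of [9] treat estimation of the value separately from construction of a solution. At the critical radius the two tasks have different complexities.

**Theorem 4.** *Let $\delta=1$. Over all estimators $\hat V$ based on $f$ and $n$ samples,*
$$
\inf_{\hat V}\ \sup_{(f,\mu)}\mathbb E|\hat V-V|\;\asymp\;n^{-1/2}+n^{-1/(1+\beta)} .
$$
*The rate is attained by the value of (1) at the empirical measure. It is $n^{-1/3}$ for $q=4$, and it is $n^{-1/2}$ if and only if $q\ge8$.*

By contrast, Theorem 2 shows that a feasible solution needs $\Theta(\epsilon^{-5/2})$ samples even when $q=\infty$.

## Appendix A. Proof of Lemma 1

Part (a) follows from the definitions. Smoothness gives $|\nabla h_s|^2\le2(1+s)(h_s-m_s)$. Inserting this in the quadratic upper bound for $h_s$ proves (b) pointwise, and Minkowski's inequality integrates it.

Strong convexity gives $|w-v_s|\le|\nabla h_s(w)|/s$. Taking $w=0$ and $w=v_{s'}$ proves (c).

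For (d), note that $\tilde u=(\nabla h_s(w)-\nabla h_s(0))/(1+s)$. Cocoercivity of the gradient of a smooth convex function gives $\langle\tilde u,w\rangle\ge|\tilde u|^2$, which is equivalent to the claim. ∎

## Appendix B. Proof of the upper bounds in Theorems 2 and 3

Write $D_s=\|e_s\|$ and $r_s=\|w_s\|$.

**Lemma 2.** *For $s\in[a,4]$ and $j\ge2$, we have $|w_s-v_s|\le e_s/4$ and*
$$
\operatorname{gap}_s(w_s)\le\frac s2\Big(\frac a{4s}\Big)^jD_s^2,\tag{4}
$$
$$
D_s^2\le8(r_s^2-1)+20s,\tag{5}
$$
$$
r_s\ge(1+s)^{-1}-(2\operatorname{gap}_s(w_s))^{1/2},\tag{6}
$$
$$
(\mathbb E|w_s|^4)^{1/2}\le Cs^{-\beta}(1+D_s^2/s).\tag{7}
$$

*Proof.* By [1, Theorem 4.4], a round started at $w$ ends with suboptimality at most
$$
\frac{2(1+s)}{(B+1)^2}|w-v_s|^2\le\frac a8|w-v_s|^2 .
$$
By strong convexity, each round multiplies the squared distance to $v_s$ by at most $a/(4s)$. This proves the first claim and the pointwise version of (4).

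Apply Lemma 1(d) with $w=w_s$. Since $\|\tilde u-u_s\|^2\le2\operatorname{gap}_s(w_s)/(1+s)$ and $r_s\ge\|\tilde u\|$, we obtain (6). By (4), we also have $\|\tilde u-u_s\|\le\min(1,\sqrt s)D_s/4$. Hence
$$
\|w_s-\tilde u\|\ge D_s/2,\qquad\|\tilde u\|^2\ge2\|\tilde u\|-1\ge1-2s-\sqrt sD_s/2 .
$$
Lemma 1(d) now gives $D_s^2/4\le r_s^2-1+2s+\sqrt sD_s/2$. The last term is at most $D_s^2/8+s/2$, and (5) follows.

For (7), let $\vartheta=(q-4)/(q-2)$. By (3) and Lemma 1(c), $e_s\le|\nabla f|/s$. Hölder's inequality gives
$$
\mathbb E e_s^4\le(\mathbb E e_s^2)^{\vartheta}(\mathbb E e_s^q)^{1-\vartheta}\le C(D_s^2/s)^{\vartheta}s^{-2\beta}.
$$
For $q=\infty$, the final bound holds with $\vartheta=1$ because $e_s\le2/s$. Now use $|w_s|\le|\nabla f|+\frac54e_s$. ∎

**Lemma 3.** *Let $\Lambda\ge1$, and allow constants to depend on $\Lambda$. Suppose that $\frac9{16}\le\delta^2\le1+\Lambda a$ and $\sigma\le c_0a^2$, with $c_0$ sufficiently small. Put $\xi=\sigma+a^24^{-j}$ and $r=\|Y\|$. For a suitable $C_1$, with probability at least $2/3$, Algorithm 2 reaches step 5 and*
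$$
\operatorname{gap}_{s_+}(Y)\le C\xi,\qquad r^2\le\bar r^2\le r^2+C\sigma .
$$
*On the same event, either $|r-\delta|\le C\sqrt\xi$, or*
$$
s_+=a\quad\text{and}\quad(1+a)^{-1}-C\sqrt\xi\le r\le\delta+C\sqrt\xi .
$$

*Proof.* At most $J$ values of $s$ are tested. Since $n^{-1/2}\le\sigma\le c_0$, each batch has at least $n/(4J)$ samples. Apply Chebyshev's inequality and (7) to each batch, conditionally on the earlier ones. With probability at least $5/6$, every tested $s$ satisfies
$$
|\hat c(s)-r_s^2|\le CJ\sigma(1+D_s^2/s)\le C\sqrt\sigma\,(1+D_s^2/s).\tag{8}
$$
Work on this event. We have $D_4\le\|v_4\|\le\frac12$, so $r_4\le\frac58$. Hence step 3 does not return the identity.

At $s=s_+$, we have $\hat c(s)\le1+\Lambda a$. Then (5) and (8) give
$$
D_s^2\le8\Lambda a+20s+C\sqrt\sigma\,(1+D_s^2/s).
$$
For small $c_0$, we have $C\sqrt\sigma\le s/2$, so $D_{s_+}^2\le Cs_+$. By Lemma 1(c) and $s_+-s_-\le\sigma\le a^2$,
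$$
D_{s_-}\le D_{s_+}+\|v_{s_-}-v_{s_+}\|+\|u_{s_-}-u_{s_+}\|\le D_{s_+}+Ca .
$$
Thus $D_s^2\le Cs$ at both endpoints. At both, (4) and (7) give
$$
\operatorname{gap}_s(w_s)\le Ca^24^{-j},\qquad(\mathbb E|w_s|^4)^{1/2}\le Ca^{-\beta}.\tag{9}
$$

Since $m_s$ is nondecreasing in $s$,
$$
\operatorname{gap}_{s_+}(w_{s_-})\le\operatorname{gap}_{s_-}(w_{s_-})+\sigma r_{s_-}^2/2 .
$$
Also $r_{s_-}\le2+\frac54D_{s_-}\le C$. Averaging over the coin gives $\operatorname{gap}_{s_+}(Y)\le C\xi$.

If step 4 is executed, (8) gives $|r^2-\delta^2|\le C\sqrt\sigma$. Otherwise $s_+=a$, and the bounds on $r$ follow from (6), (8) and (9). Finally, by (9) and Chebyshev's inequality, the average in step 5 is within $C_1\sigma$ of $r^2$ with conditional probability at least $5/6$. ∎

On the event of Lemma 3, we have $\theta r\le\delta$, so the rule is feasible. Lemma 1(a,b) bounds its error:
$$
F(\theta Y)-V\le\Big(C\sqrt\xi+\sqrt{\tfrac{1+s_+}2}\,|\theta r-r|\Big)^2+\frac{\rho+s_+}2(\delta^2-\theta^2r^2).\tag{10}
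$$

*Proof of the upper bound in Theorem 2.* The identity rule has error at most $2\delta+\rho\delta^2/2\le C$. We may therefore assume that $\Psi_c$ is small, which forces $n$ and $N$ to be large. For a large constant $C_2$, take
$$
a=\max\{|\eta|,\;C_2n^{-\gamma/2},\;C_2N^{-2}\}\le\tfrac14,\qquad j=\lfloor(N-1)/B\rfloor,\qquad\theta_{\max}=\infty .
$$
Then $j\ge\max(2,cN\sqrt a)$, and Lemma 3 applies with $\Lambda=3$. We claim that
$$
\xi':=\xi+\big(\delta-(1+a)^{-1}\big)_+^2\le C\Psi_c .
$$
In all cases $\xi'\le Ca^2$. Since $\eta_-\le a$, this proves the claim when $a$ equals $\eta_+$, $C_2n^{-\gamma/2}$ or $C_2N^{-2}$. In the remaining case $a=\eta_-$, and $\delta\le(1+a)^{-1}$. Moreover $\sigma=n^{-1/2}\eta_-^{-\beta}\le n^{-\gamma}$, and
$$
a^24^{-j}\le N^{-4}(N\sqrt a)^4e^{-cN\sqrt a}\le CN^{-4}e^{-cN\sqrt a/2}.
$$
This proves the claim.

In particular $\xi$ is small, so $r\ge\frac12$ and $\theta r=\delta-O(\sigma)$. By (10) and Lemma 3, the error is at most $C(\xi+(\delta-r)^2)\le C\xi'$. Each sample is used once, so $Q\le nN$. ∎

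*Proof of the upper bound in Theorem 3.* Fix $a$, take $\Lambda=\delta^2/a$ and $\theta_{\max}=1/L$, and let $n,j\to\infty$. Then $\xi\to0$ and $\theta r=r'+o(1)$, where $r'=\min(\delta,r/L)$.

In the first alternative of Lemma 3, (10) tends to zero. In the second, its limit superior is at most
$$
\sup_{(1+a)^{-1}\le r\le\delta}\Big\{\frac{1+a}2(r'-r)^2+\frac{\rho+a}2(\delta^2-r'^2)\Big\}.
$$
Let $a\to0$. The expression in braces converges uniformly to $\frac\rho2(\delta^2-r^2/L)$ for $r\le L\delta$, and to $\frac12(\delta-r)^2$ for $r\ge L\delta$. This function is nonincreasing on $[1,\delta]$ and equals $\Gamma(\delta)$ at $r=1$. ∎

## Appendix C. Proof of Proposition 1

Let $\varphi(y)=\frac L2(1/L-y)_+^2$. Given $A\ge1$ and $R>0$, let $\psi$ be the $C^1$ function that vanishes on $(-\infty,-A/\rho]$, has $\psi''=-\rho$ on $(-A/\rho,R)$, has $\psi''=\rho$ on $(R,2R+A/\rho)$, and is constant afterwards. For $z\ge4+2A/\rho$, set
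$$
f(y)=\varphi(y)+\psi(y-z).\tag{11}
$$
Then $-\rho\le f''\le L$ almost everywhere, $f'(0)=-1$ and $f'(z)=-A$. Also $f$ is bounded below, uniformly in $z$.

Let $\mu_p$ put mass $1-p$ at $0$ and mass $p$ at $z$. The pair $(f,\mu_p)$ is an instance if $A=1$, or if $q<\infty$ and $pA^q\le2$. Moving the two atoms to the right by $r_0\ge0$ and $r_1\in[0,R]$, with $r_0\le z/2$, changes the objective by
$$
\Phi(r_0,r_1):=(1-p)(\varphi(r_0)-\varphi(0))-p\big(Ar_1+\tfrac\rho2r_1^2\big).
$$

**Lemma 4.** *Fix $A,R,\delta$ and $0<p<p'\le\frac12$. Suppose that one kernel is feasible for both $\mu_p$ and $\mu_{p'}$, and maps $\mu_p$ to $\nu$. Then there are $r_0,r_1\ge0$ such that*
$$
(1-p)r_0^2+pr_1^2\le\delta^2,\qquad(1-p')r_0^2+p'r_1^2\le\delta^2,\tag{12}
$$
*and $\int f\,d\nu-\int f\,d\mu_p\ge\Phi(r_0,r_1)-o(1)$ as $z\to\infty$, uniformly over such kernels.*

*Proof.* Let $y_0,y_1$ be the random outputs on inputs $0,z$. Put $\pi_0=\mathbb P(y_0>z/2)$ and $\pi_1=\mathbb P(y_1\le z/2)$. Any net transfer of mass across $z/2$ must travel at least $z/2$. Feasibility therefore gives $|(1-p)\pi_0-p\pi_1|\le4\delta^2/z^2$, and likewise for $p'$. Subtracting,
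$$
(p'-p)(\pi_0+\pi_1)\le8\delta^2/z^2 .
$$

Define $r_0^2=\mathbb E[y_0^2;\,y_0\le z/2]$ and $r_1^2=\mathbb E[(y_1-z)^2;\,y_1>z/2]$. The mean squared distance of the output to $\{0,z\}$ is at most $\mathcal W^2$, which proves (12).

For $y\le z/2$ we have $f(y)\ge\varphi(|y|)$, and $t\mapsto\varphi(\sqrt t)$ is convex. Semiconvexity gives $f(y)-f(z)\ge-A|y-z|-\frac\rho2|y-z|^2$. Apply Jensen's inequality to both bounds, assigning displacement zero to outputs that cross $z/2$. Since $f$ is bounded below, this assignment introduces an error $O(\pi_0+\pi_1)=o(1)$. ∎

Suppose that $\mu_p^{\otimes n}$ and $\mu_{p'}^{\otimes n}$ are within $\frac14$ in total variation. Since $\frac23+\frac23-\frac14>1$, an algorithm with error $\epsilon$ must sometimes produce a kernel that is feasible for both measures and $\epsilon$-optimal for $\mu_p$. We apply Lemma 4 to this kernel and let $z\to\infty$.

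*The bound for $\delta>1$.* Take $A=1$, $p<p'=1/(4n)$ and $R^2=(\delta^2-1)/p$. The total variation distance is at most $np'=\frac14$. As $p\to0$,
$$
V\le\Phi(1,R)\le-\tfrac12-\tfrac\rho2\delta^2+o(1).
$$
By (12), $r_1^2\le4n\delta^2$ and $r_0\le\delta+o(1)$. Hence $\Phi(r_0,r_1)\ge\varphi(\delta)-\varphi(0)-o(1)$, and
$$
\epsilon\ge\varphi(\delta)-\varphi(0)+\tfrac12+\tfrac\rho2\delta^2=\Gamma(\delta).
$$
This expression is $\rho$-strongly convex in $\delta$, with minimum zero at $\delta=1$. Thus $\Gamma(1+\eta)\ge\rho\eta^2/2$, which gives the first term of Theorem 2.

*The bound for $|\eta|\le\frac14$.* Let $t=\max(\eta_-,n^{-\gamma/2}/4)\le\frac14$, and take
$$
p=t^{2+2\beta},\qquad A=t^{1/2-\beta}.\tag{13}
$$
Then $pA^2=t^3$. Also $pA^q=1$ for finite $q$, and $A=1$ for $q=\infty$. Let $p'=(1+\kappa)p$, where $\kappa=\min\{1,(4\sqrt{np})^{-1}\}$. The Kullback–Leibler divergence between the two samples is at most $2n\kappa^2p\le\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

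Define $s>0$ by
$$
\delta^2=\frac{1-p}{(1+s)^2}+\frac{t^3}{s^2}.
$$
By convexity on $[0,\frac14]$ and the choice of $t$,
$$
(1+4t)^{-2}\le1-3t,\qquad\delta^2\ge1-2t.\tag{14}
$$
It follows that $s<4t\le1$. Put $r_0^*=1/(1+s)$ and $R=r_1^*=A/s\ge2r_0^*$. These displacements use exactly the budget $\delta^2$, so $V\le\Phi(r_0^*,r_1^*)$.

The function $\varphi(r)+\frac{\rho+s}2r^2$ is $\rho$-strongly convex with minimizer $r_0^*$. The function $-Ar+\frac s2r^2$ has minimizer $r_1^*$. Under (12), therefore,
$$
\Phi(r_0,r_1)-\Phi(r_0^*,r_1^*)\ge\frac\rho4(r_0-r_0^*)^2+\frac{ps}2(r_1-r_1^*)^2+\frac\rho2\big[\delta^2-(1-p)r_0^2-pr_1^2\big].
$$
By (12), the bracket is nonnegative and is at least $\kappa p(r_1^2-r_0^2)$. There are three cases.

- If $r_0\ge\frac54r_0^*$, the first term is at least $\rho/256$.
- If $r_1\le\frac34r_1^*$, the second term is at least $t^3/(32s)\ge t^2/128$.
- Otherwise $r_1^2-r_0^2\ge(r_1^*)^2/8$, and the third term is at least $\rho\kappa t^3/(16s^2)\ge\rho\kappa t/256$.

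Hence $\epsilon\ge c\min(t^2,n^{-1/2}t^{-\beta})$, and the choice of $t$ gives the claim. ∎

## Appendix D. Proof of Proposition 2

We hide an independent chain near each of many atoms. Calibration can explore only a few of the chains, and the transport rule can discover only half of a new one.

*The chain.* Put $t=\max(\eta_-,1/(4N^2))$ and $s=4t\le1$. Let $\kappa\le\frac1{16}$ be a constant chosen below, and let $\zeta\in(0,1)$ solve $\kappa(1-\zeta)^2=s\zeta$. The inequality $x\le2\sinh(x/2)$ gives $\zeta\ge\exp(-\sqrt{s/\kappa})$. For $\alpha>0$, $\tau\ge0$ and $y\in\mathbb R^{2N}$, define
$$
H_\tau(y)=-\kappa\alpha y_1+\frac\kappa2\Big[y_1^2+\sum_{k=1}^{2N-1}(|y_k-y_{k+1}|-\tau)_+^2+(1-\zeta)(|y_{2N}|-\tau)_+^2\Big],
$$
and put $P_\tau(y)=H_\tau(y)+\frac s2|y|^2$. The function $H_\tau$ is convex and $4\kappa$-smooth.

The first-order conditions show that $P_0$ is minimized at $y_k^*=\alpha\zeta^k$. Choose $\alpha$ so that $|y^*|^2=\delta^2-(1+s)^{-2}$, which is at least $t$ by (14). Then $\kappa\alpha\le\kappa\delta/\zeta\le(2\kappa+s)\delta<\sqrt3$. Set $P_*=P_0(y^*)$ and
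$$
\Delta:=\frac s2\sum_{k>N}(y_k^*)^2=\frac s2|y^*|^2\frac{\zeta^{2N}}{1+\zeta^{2N}}\ge t^2\zeta^{2N}\ge cN^{-4}e^{-CN\sqrt{\eta_-}}.
$$

By strong convexity, $P_0(y)\ge P_*+\Delta$ whenever $y_k=0$ for all $k>N$. In particular, $P_*+\Delta\le0$. All the $P_\tau$ are nonnegative outside a fixed ball, and they converge uniformly to $P_0$ on that ball as $\tau\to0$. We can therefore fix $\tau>0$ such that
$$
P_\tau\ge P_*-\tfrac18\Delta\ \text{ everywhere},\qquad P_\tau(y)\ge P_*+\tfrac78\Delta\ \text{ if }\max_{k>N}|y_k|<\tfrac\tau2.\tag{15}
$$

*The instance.* Let $\omega$ be the $C^1$ function with $\omega'(r)=-\rho r$ on $[0,2]$, $\omega''=\rho/2$ on $(2,6)$, and $\omega=0$ on $[6,\infty)$. Then $\omega(r)\ge\omega(0)-\rho r^2/2$, with equality for $r\le2$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge6$ and a $(d-1)\times2N$ matrix $U$ with orthonormal columns, put
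$$
f_U(w)=\omega(|w|)+\chi(|w|/R)\,H_\tau(U^\top w).
$$
For $|w|\le R$, the Hessian of $f_U$ has eigenvalues in $[-\rho,\rho/2+4\kappa]\subseteq[-\rho,L]$ almost everywhere. For $R\le|w|\le2R$, the product rule bounds its norm by $C(\kappa+1/R)$. Fix $\kappa$ and $R$, depending only on $\rho$, so that this is at most $\rho$.

Let $\mu$ be uniform on $M\ge\max(1,8Q)$ points $x_i=(0,z_i)\in\mathbb R\times\mathbb R^{d-1}$ whose mutual distances exceed $4R$. Define
$$
f(y_0,w)=-y_0+\frac L2y_0^2+\sum_{i=1}^Mf_{U_i}(w-z_i).
$$
The summands have disjoint supports, and $1\le|\nabla f(x_i)|\le2$. Hence $(f,\mu)$ is an instance for every $q$. Displacing each $x_i$ by $((1+s)^{-1},U_iy^*)$ and using $P_\tau\le P_0$ gives
$$
V\le V_*:=-\frac1{2(1+s)}+P_*-\frac{\rho+s}2\delta^2 .
$$

Partition $\mathbb R^d$ into cells according to the nearest atom. Write a point in cell $i$ as $x=(y_0,z_i+w)$. Call it *informed* if $|w|\le2R$ and $|(U_i^\top w)_k|\ge\tau/2$ for some $k>N$. Every point of cell $i$ satisfies
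$$
f(x)-f(x_i)+\frac{\rho+s}2|x-x_i|^2\ge-\frac1{2(1+s)}+\chi(|w|/R)\,P_\tau(U_i^\top w).
$$
The function $f$ has the same value at all atoms. Integrate this inequality against any feasible $\nu$, using (15) and $P_*+\Delta\le0$. We obtain
$$
\int f\,d\nu-\int f\,d\mu\ge V_*+\Delta\big(\tfrac78-\nu(\text{informed})\big).\tag{16}
$$

*Few outputs are informed.* Draw the $U_i$ independently and uniformly. Run the calibration, apply the rule to one fresh sample, and count the output as a last query. Call a query *lucky* if it lies in a cell $i$ that has received $l$ earlier queries, has $|w|\le2R$, and has $|(U_i^\top w)_k|\ge\tau/2$ for some $k>l$.

Consider a simulated oracle that answers the $(l+1)$st query in a cell after deleting the thresholded terms of $H_\tau$ with index $k>l$. The terminal term has index $2N$. This answer depends only on the first $l+1$ columns of $U_i$. At a query that is not lucky, the deleted terms contribute neither to the value nor to the gradient. So the true and simulated runs agree up to the first lucky query.

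In the simulated run, condition on the samples, the algorithm's randomness and the columns used so far. The next query is then fixed. Each unused column is uniform on the unit sphere of a subspace of dimension at least $d-1-2N$. Chebyshev's inequality and a union bound give
$$
\mathbb P(\text{some query is lucky})\le(Q+N+1)\,2N\,\frac{16R^2}{\tau^2(d-1-2N)}.
$$
For large $d$, this is at most $\frac1{40}$. Fix matrices $U_i$ for which the same bound holds. By Markov's inequality, with probability at least $\frac9{10}$ over the calibration, the conditional probability of a lucky query is at most $\frac14$.

If the algorithm has error $\epsilon$, some calibration has this property and also gives a feasible, $\epsilon$-optimal $\nu$. Moving mass from an atom to another cell requires distance at least $2R$. The cells queried during calibration therefore have $\nu$-mass at most $Q/M+\delta^2/(2R)^2\le\frac14$. An informed output in any other cell is lucky, since that cell has received at most $N$ queries. Thus $\nu(\text{informed})\le\frac12$, and (16) gives $\epsilon\ge3\Delta/8$. ∎

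## Appendix E. Proof of Theorem 4

*Upper bound.* Consider any center $\mu'\in\mathcal P_2(\mathbb R^d)$, and write $G'=\|\nabla f\|_{L^2(\mu')}$. For each $a\in(0,1]$, there is $\bar s\in[a,\max(a,G')]$ such that, with all quantities computed at $\mu'$,
$$
\|v_{\bar s}\|\le1,\qquad V\le g(\bar s)+\Big(1-\frac{G'}{1+a}\Big)_+^2.\tag{17}
$$
Indeed, if $\|v_a\|\ge1$, Lemma 1(c) and continuity give such an $\bar s$ with $\|v_{\bar s}\|=1$, and then $V=g(\bar s)$. Otherwise take $\bar s=a$. By (3), some displacement of norm one lies within $1-\|v_a\|\le1-G'/(1+a)$ of $v_a$. Now apply Lemma 1(a,b).

Use (17) for $\mu$, with $a=n^{-1/(2+2\beta)}$. We obtain $\bar s\in[a,2]$ with $V\le g(\bar s)+a^2$. By Remark 1, $\mathbb Ee_{\bar s}^2\le2\bar s$. Let hats denote quantities at the empirical measure, and put
$$
Z=\sup_{s\ge\bar s/2}|\hat g(s)-g(s)|.
$$
Then $\hat V\ge\hat g(\bar s)\ge V-a^2-Z$, and $\hat g(s)\le V+Z$ for $s\ge\bar s/2$. For $s<\bar s/2$, concavity of $\hat g$ gives
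$$
\hat g(s)\le\hat g(\bar s/2)+\big(\hat g(\bar s/2)-\hat g(\bar s)\big)_+\le V+3Z+a^2.
$$
Apply (17) to the empirical measure and let its floor tend to zero. With $\hat G$ the empirical $L^2$ norm of $\nabla f$, this yields
$$
|\hat V-V|\le3Z+a^2+(1-\hat G)_+^2.
$$
The last term has expectation at most $\operatorname{Var}(\hat G^2)\le16/n$.

The functions $m_s\le0$ are continuous and nondecreasing in $s$, so their subgraphs are nested. The maximal inequality for VC-subgraph classes [16, Theorems 2.6.7 and 2.14.1] bounds the expected uniform deviation by $Cn^{-1/2}$ times the $L^2$ norm of an envelope. Hence $\mathbb EZ\le Cn^{-1/2}\|m_{\bar s/2}\|$. By convexity of $h_s$ and Lemma 1(c),
$$
|m_{\bar s/2}|\le|\nabla f|\,|v_{\bar s/2}|\le2|\nabla f|\,(|\nabla f|+e_{\bar s}).
$$
With $\vartheta=(q-4)/(q-2)$, Hölder's inequality and $e_{\bar s}\le|\nabla f|/\bar s$ give
$$
\mathbb E\big[|\nabla f|^2e_{\bar s}^2\big]\le(\mathbb Ee_{\bar s}^2)^{\vartheta}\,\big(\mathbb E[|\nabla f|^{q-2}e_{\bar s}^2]\big)^{1-\vartheta}\le C\bar s^{\,2-2\beta}.
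$$
For $q=\infty$, the final bound is immediate. Therefore
$$
\mathbb E|\hat V-V|\le Cn^{-1/2}(1+a^{1-\beta})+a^2\le C\big(n^{-1/2}+n^{-1/(1+\beta)}\big).
$$

*Lower bound.* By the two-point method, it suffices to exhibit pairs of centers, with a common $f$, whose $n$-sample laws are within $\frac14$ in total variation and whose values differ by the required amounts.

Use (11) and (13) with $t=\min\{\frac14,(4n)^{-1/(2+2\beta)}\}$, and compare $\mu_0$ with $\mu_p$. Their sample laws are within $np\le\frac14$. The convex function $f(y)-f(0)+\rho y^2/2$ has minimum $-\frac12$, attained at $y=1$. So the value at $\mu_0$ is at least $-(1+\rho)/2$.

Choose $R$ by $pR^2=1-(1-p)(1-t)^2\ge t$. Then $pAR\ge t^2$ and $p\le t^2/4$. The value at $\mu_p$ is at most
$$
\Phi(1-t,R)\le-\frac{1+\rho}2+\frac p2+\frac{t^2}2-t^2\le-\frac{1+\rho}2-\frac{t^2}4 .
$$
This gives the lower bound $cn^{-1/(1+\beta)}$.

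Finally, for large $z$, take a convex $L$-smooth $f$ with slope $1$ on $[-2,2]$ and slope $2$ on $[z-2,z+2]$. Convexity and the Cauchy–Schwarz inequality show that the value at $\mu_p$ is at least $-\sqrt{1+3p}$, and the normalized negative gradient attains this. Comparing $p=\frac12$ with $p=\frac12+\frac1{8\sqrt n}$ gives the lower bound $cn^{-1/2}$. ∎

## References

[1] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[2] J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44, 2019.

[3] J. Blanchet, K. Murthy and F. Zhang. Optimal transport-based distributionally robust optimization: structural properties and iterative schemes. *Math. Oper. Res.* 47, 2022.

[4] J. Blanchet and A. Shapiro. Statistical limit theorems in distributionally robust optimization. arXiv:2303.14867, 2023.

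[5] Y. Carmon and J. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review* 62, 2020.

[6] G. Chen, S. Fattahi and S. Shafiee. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075, 2026.

[7] J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.* 49, 2021.

[8] R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48, 2023.

[9] C. Kent, J. Blanchet and P. Glynn. Frank-Wolfe methods in probability space. arXiv preprint, May 2021.

[10] C. Kent, J. Li, J. Blanchet and P. Glynn. Modified Frank Wolfe in probability space. *NeurIPS*, 2021.

[11] Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

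[13] B. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Anal.* 9, 2001.

[14] S. Singla and S. Feizi. Second-order provable defenses against adversarial attacks. *ICML*, 2020.

[15] A. Sinha, H. Namkoong and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

[16] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
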